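Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# BERNSTEIN'S INEQUALITY WITH A MAJORANT IN INTEGRAL NORMS

**Abstract.** Let $s$ be a polynomial of degree $n\ge2$ with zeros below the real axis. We study the inequality $\int|p'/s'|^q\,dx\le C\int|p/s|^q\,dx$ for polynomials $p$ on the real line. For $1<q<\infty$ the best constant is $1-1/n$ for every $s$. For $1/2<q\le1$ the best constant valid for all $s$ is $\sqrt{1-2/n}$. This remains an upper bound for fixed $0<q\le1/2$, where we find the best constant only up to $O(n^{-2})$. For $q=2$ we obtain sharp bounds for all singular values. The exact results extend to a class of real triangular operators that preserve the half-plane of the zeros. With constant 1, the inequality holds for all $0<q<\infty$ in de Branges spaces with a nonconstant majorant of Pólya class.

---

The present note takes up the last example of Dubovitskii and Milyutin [1]. There $s$ is a polynomial of degree $n$ with zeros below the real axis, and $\max|p'/s'|$ is maximized subject to $\max|p/s|\le1$. The answer, 1, is Bernstein's inequality [2]. The Euler equation found in [1] equates two integrals, one containing $p'$ and the other $p$. This suggests asking what happens when both maxima are replaced by integrals. Does the inequality

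$$\int_{-\infty}^{\infty}\Big|\frac{p'}{s'}\Big|^q dx\le C\int_{-\infty}^{\infty}\Big|\frac ps\Big|^q dx \tag{1}$$

hold with a constant independent of $s$, and what is the best one?

In the uniform norm, Bernstein's inequality has been extended to entire majorants and to operators that preserve the location of zeros; see [3, Ch. IX]. Sharp integral inequalities are known for the particular majorants $z^n$ on the circle and $e^{-i\tau x}$ on the line. The range $0<q<1$ is due there to Arestov [4] and to Rahman and Schmeisser [5]. For general majorants $E$ with $E'/E$ bounded, Baranov [6] estimated $F'/E$ in $L^2$. We have not found (1), with a general $s'$ in the denominator, in the literature for any finite $q$.

Our method is to express both sides of (1) through the zeros of the pencil $s+\lambda p$. It applies to other operators besides differentiation, so we begin with these.

Write $\mathcal P_n$ for the complex polynomials of degree at most $n$, $\mathbb C_+$ for the open upper half-plane, and $F^*(z)=\overline{F(\bar z)}$. A polynomial is *stable* if it has no zeros in $\mathbb C_+$. A *majorant* is a monic polynomial of degree $n$ with all zeros in $\operatorname{Im}z<0$. Integrals in $x$ are over $\mathbb R$.

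Let $n\ge2$ and $0\le d<n$. A linear operator $T$ on $\mathcal P_n$ will be called *admissible* if:

1. $Tx^j=0$ for $j<d$, while for $d\le j\le n$ the polynomial $Tx^j$ is real, of degree $j-d$, with leading coefficient $\gamma_j>0$.
2. $T$ takes stable polynomials of degree $n$ to stable polynomials.

Put $\rho_j=\gamma_j/\gamma_{j+1}$ for $d\le j<n$, put $\gamma_j=\rho_j=0$ for $j<d$, and set

$$\varkappa_1=\gamma_{n-1}/\gamma_n,\qquad \varkappa_2=\sqrt{\gamma_{n-2}/\gamma_n}.$$

For $T=d/dx$ we have $\rho_j=j/(j+1)$, $\varkappa_1=1-1/n$ and $\varkappa_2=\sqrt{1-2/n}$. We shall use four simple properties of admissible operators.

(a) If $Q$ is stable and $d\le\deg Q\le n$, then $TQ$ is stable. This follows from Hurwitz's theorem applied to $T[Q(x)(1-i\varepsilon x)^{n-\deg Q}]$. Since $T$ is real, the same holds for the opposite half-plane. So if $Q$ has only real zeros, so does $TQ$.

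(b) If $s$ is a majorant, then $Ts$ has no real zeros. Otherwise $T(s+\lambda x^d)=Ts+\lambda\gamma_d$ would have a zero in $\mathbb C_+$ for some arbitrarily small $\lambda$, although $s+\lambda x^d$ is stable.

(c) The operators $T_Rp(x)=R^d\,\big(T[p(\cdot/R)]\big)(Rx)$, $R\ge1$, are admissible. As $R\to\infty$ they converge to $T_\infty:x^j\mapsto\gamma_jx^{j-d}$, which is admissible by Hurwitz's theorem.

(d) The numbers $\rho_j$ are nondecreasing. Indeed, for $d<j<n$ the polynomial $T_\infty[x^{j-1}(x+1)^2]$ has only real zeros, so $\gamma_j^2\ge\gamma_{j-1}\gamma_{j+1}$.

Let $V(h)$ denote the sum of the imaginary parts of the zeros of $h$ in $\mathbb C_+$, counted with multiplicity. Integrals are linked to zeros by the following form of H. Cartan's identity.

**Lemma 1.** *Let $h$ be meromorphic in the plane, without poles in $\mathbb C_+$, and let $|h|<1$ in some half-plane $\operatorname{Im}z>Y>0$. Then*

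$$\int\log^+|h|\,dx\le\int_0^{2\pi}V(1+e^{i\theta}h)\,d\theta ,$$

*with equality if $h$ is bounded in $\mathbb C_+$.*

**Proof.** The function $u=\log^+|h|$ is the mean over $\theta$ of $\log|1+e^{i\theta}h|$. Its Riesz measure $\mu$ in $\mathbb C_+$ is therefore the mean of the counting measures of the zeros. It is carried by $\operatorname{Im}z\le Y$, and the right side of the lemma equals $2\pi\int\operatorname{Im}z\,d\mu$.

For $y>Y$ we have $u(iy)=0$. By Riesz's theorem, the least harmonic majorant $H$ of $u$ satisfies

$$H(iy)=\frac12\int\log\Big(1+\frac{4y\operatorname{Im}z}{|iy-z|^2}\Big)d\mu(z),$$

where both sides are infinite if there is no harmonic majorant. Fatou's lemma, together with the bound $4y\operatorname{Im}z/(y-Y)^2$ for the logarithm, gives $\pi yH(iy)\to2\pi\int\operatorname{Im}z\,d\mu$ as $y\to\infty$.

On the other hand, $H$ is at least the Poisson integral of $u$, and equals it if $u$ is bounded. That integral, taken at $iy$ and multiplied by $\pi y$, increases to $\int u\,dx$. ∎

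It remains to find how much $T$ reduces $V$.

**Lemma 2.** *Let $T$ be admissible and $Q=\prod_{j=1}^n(x-z_j)$. Then $V(TQ)\le\varkappa_1V(Q)$. If $\sum\operatorname{Im}z_j\le0$, then $V(TQ)\le\varkappa_2V(Q)$.*

For $T=d/dx$ the first assertion is a theorem of de Bruijn and Springer [7]. The constant $\sqrt{1-2/n}$ and the polynomial $x^{n-2}(x^2-1)$ used below occur in Tang's inequality for the moduli of zeros with centroid 0 [8]. The convexity step in the proof is known from [9, 10]; we include a short argument for it.

**Proof.** Put $U(z)=V(TQ)$ for $z=(z_1,\dots,z_n)\in\mathbb C^n$, and define $U_R$, $U_\infty$ in the same way from $T_R$, $T_\infty$. These functions are continuous. They are subharmonic on each complex line, since off a finite set the zeros of $TQ$ are locally holomorphic on it. They vanish on $\mathbb R^n$ by (a).

We have $U(Rz)=RU_R(z)$. Hence $U(z)=O(1+|z|)$, and for $a,b\in\mathbb R^n$

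$$\lim_{R\to\infty}U(a+iRb)/R=U_\infty(ib)=:\ell(b).$$

For $\varepsilon>0$ consider $U(a+\lambda b)-(\ell(b)+\varepsilon)\operatorname{Im}\lambda$. It is subharmonic in $\lambda$ and has at most linear growth. It vanishes on the real axis and is bounded above on the positive imaginary axis. By the Phragmén–Lindelöf principle, applied first in the two quadrants and then in $\mathbb C_+$, it is nonpositive in $\mathbb C_+$. Thus

$$U(a+ib)\le\ell(b). \tag{2}$$

The same bound holds for $U_\infty$. Consequently, for all $b,b'\in\mathbb R^n$,

$$\ell(b)\le\frac1{2\pi}\int_0^{2\pi}U_\infty(ib+e^{i\theta}b')\,d\theta\le\frac1{2\pi}\int_0^{2\pi}\ell(b+b'\sin\theta)\,d\theta .$$

A continuous function with this property is convex, by the maximum principle on segments. Since $\ell$ is positively homogeneous, it is also subadditive.

Let $e_j$ be the coordinate vectors. Applying $T_\infty$ to $x^{n-1}(x\mp i)$ and $x^{n-2}(x^2+1)$, we find

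$$\ell(e_j)=\varkappa_1,\qquad \ell(-e_j)=0,\qquad \ell(e_j-e_k)=\varkappa_2\quad(j\ne k).$$

Take $b=\operatorname{Im}z$, and put $\beta=\sum b_j^+=V(Q)$ and $\beta'=\sum b_j^-$. Subadditivity gives $\ell(b)\le\varkappa_1\beta$. If $\sum b_j\le0$ and $b\ne0$, then $\beta\le\beta'$ and $\beta'>0$, and

$$b=\sum_{j,k}\frac{b_j^+b_k^-}{\beta'}(e_j-e_k)+\Big(1-\frac\beta{\beta'}\Big)\sum_kb_k^-(-e_k).$$

Hence $\ell(b)\le\varkappa_2\beta$. Both assertions now follow from (2). ∎

We consider functions

$$\varphi(t)=\int_0^\infty\log^+(t/r)\,d\nu(r), \tag{3}$$

where $\nu$ is a nonnegative Radon measure on $(0,\infty)$. The measure $d\nu=q^2r^{q-1}dr$ gives $\varphi(t)=t^q$ for any $q>0$. This passage from logarithms to powers is familiar from proofs of Arestov's theorem [4, 11].

**Theorem 1.** *Let $T$ be admissible, $s$ a majorant, and $\varphi$ of the form (3). For $k=1,2$ and $p\in\mathcal P_{n-k}$,*

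$$\int\varphi\Big(\Big|\frac{Tp}{Ts}\Big|\Big)dx\le\varkappa_k\int\varphi\Big(\Big|\frac ps\Big|\Big)dx .$$

*For $k=1$ equality holds when $p$ is a constant multiple of $s-s^*$.*

**Proof.** By Lemma 1,

$$\int\varphi(|p/s|)\,dx=\int_0^\infty d\nu(r)\int_0^{2\pi}V(s+e^{i\theta}p/r)\,d\theta. \tag{4}$$

By (b), the same formula holds for the pair $Tp$, $Ts$. Apply Lemma 2 under the integral sign. If $k=2$, the zeros of $s+\lambda p$ have the same sum as those of $s$, so the second assertion of that lemma applies.

Now let $Q=s+\lambda(s-s^*)=(1+\lambda)s-\lambda s^*$. We have $|s^*|<|s|$ above the real axis and $|s^*|>|s|$ below it. So all zeros of $Q$ lie in one of the two closed half-planes, and by (a) the zeros of $TQ$ lie in the same one. In the lower case $V(Q)=V(TQ)=0$. In the upper case $V$ is the imaginary part of the sum of all zeros, and the two leading coefficients give $V(TQ)=\varkappa_1V(Q)$. ∎

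For $q=2$ more is true.

**Theorem 2.** *Let $T$ be admissible and $s$ a majorant. Let $\pi_0,\dots,\pi_{n-1}$ be the real orthonormal polynomials for the weight $|s|^{-2}$. Then for all complex $c_j$*

$$\int\Big|\frac{T\sum c_j\pi_j}{Ts}\Big|^2dx\le\sum_{j=0}^{n-1}\rho_j|c_j|^2. \tag{5}$$

*Hence the singular values $\sigma_0\le\dots\le\sigma_{n-1}$ of the map $p/s\mapsto Tp/Ts$, $p\in\mathcal P_{n-1}$, in the $L^2$ norm satisfy $\sigma_j^2\le\rho_j$. For $s=\prod_{k=1}^n(x+iR^k)$ and $R\to\infty$, we have $\sigma_j^2\to\rho_j$ for all $j$ simultaneously.*

The nearest result we know is in [12]. It bounds the second singular value of the Jacobian of the map from the real zeros of a polynomial $Q$ to its critical points. This corresponds to $T=d/dx$ and the special majorants $s=Q+iQ'$.

**Proof.** 1) Write $s=A+iB$ with $A,B$ real. By [13, Theorem 19], the reproducing kernel of $\mathcal P_{n-1}$ for the weight $|s|^{-2}$ is

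$$K_s(x,y)=\sum_j\pi_j(x)\pi_j(y)=\frac{A(x)B(y)-B(x)A(y)}{\pi(x-y)}.$$

The same formula for $Ts=TA+iTB$ gives the kernel $K_{Ts}$ of $\mathcal P_{n-d-1}$ for the weight $|Ts|^{-2}$. Multiply the displayed identity by $x-y$ and apply $T$ in each variable. With $u_j=T\pi_j$ and $v_j=T(x\pi_j)$, we obtain

$$K_{Ts}(x,y)=\sum_{j=d}^{n-1}\frac{v_j(x)u_j(y)-u_j(x)v_j(y)}{x-y}. \tag{6}$$

The orthogonal polynomial $\pi_j$ has only real zeros. By (a), so does $u_j$, and $v_j-wu_j=T[(x-w)\pi_j]$ is stable whenever $\operatorname{Im}w<0$. Thus the real rational function $v_j/u_j$ has nonnegative imaginary part in $\mathbb C_+$. It therefore has the form

$$\frac{v_j(x)}{u_j(x)}=\frac x{\rho_j}+\beta_j-\sum_k\frac{\omega_{jk}}{x-r_{jk}},\qquad \omega_{jk}>0,$$

where the $r_{jk}$ are zeros of $u_j$. Substitution in (6) gives

$$K_{Ts}(x,y)=\sum_{j\ge d}\frac{u_j(x)u_j(y)}{\rho_j}+\sum_{j,k}\omega_{jk}\frac{u_j(x)}{x-r_{jk}}\,\frac{u_j(y)}{y-r_{jk}} .$$

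The second sum is a nonnegative kernel on $\mathcal P_{n-d-1}$. Hence every $g$ in this space satisfies $\|g\|^2\ge\sum_{j\ge d}|(g,u_j)|^2/\rho_j$, in the scalar product with weight $|Ts|^{-2}$. For $g=\sum c_ju_j$, Cauchy's inequality now gives

$$\|g\|^2=\sum\bar c_j(g,u_j)\le\Big(\sum\rho_j|c_j|^2\Big)^{1/2}\|g\|.$$

This proves (5). The bounds on $\sigma_j$ follow from (d) and the minimax principle.

2) For $s=\prod(x+iR^k)$ put

$$p_k=\prod_{l<k}(x-iR^l)\prod_{l>k}(x+iR^l),\qquad k=1,\dots,n.$$

The functions $p_k/s$ are orthogonal in $L^2$ (the Takenaka–Malmquist system), and $|p_k/s|=|x+iR^k|^{-1}$. Substitute $x=R^k\xi$. Then $T$ becomes $T_{R^k}$. After normalization, $s$ tends to $\xi^{k-1}(\xi+i)$ and $p_k$ tends to $\xi^{k-1}$, and their quotient has modulus $|\xi+i|^{-1}$. For $k>d$, Fatou's lemma gives

$$\liminf_{R\to\infty}\frac{\|Tp_k/Ts\|_2^2}{\|p_k/s\|_2^2}\ge\frac1\pi\int\frac{\gamma_{k-1}^2\,d\xi}{\gamma_k^2\xi^2+\gamma_{k-1}^2}=\rho_{k-1}.$$

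Summing over $k$, we get $\liminf\sum\sigma_j^2\ge\sum\rho_j$. Since $\sigma_j^2\le\rho_j$ for every $j$, each $\sigma_j^2$ tends to $\rho_j$. ∎

We can now answer the question. Let $C_q(s)$ be the least $C$ such that $\int|Tp/Ts|^qdx\le C\int|p/s|^qdx$ for all polynomials $p$ with $p/s\in L^q$, that is, with $\deg p<n-1/q$.

**Theorem 3.** *Let $T$ be admissible.*

*1) If $1<q<\infty$, then $C_q(s)=\varkappa_1$ for every majorant $s$. If also $\rho_{n-2}<\rho_{n-1}$, the only extremal polynomials are the constant multiples of $s-s^*$.*

*2) If $0<q\le1$, then $C_q(s)\le\varkappa_2$ for every majorant $s$. If $1/2<q\le1$, then $\sup_sC_q(s)=\varkappa_2$.*

**Proof.** 1) The value of $C_q(s)$ is given by Theorem 1. Let $p$ be extremal. The function $\varkappa_1V(s+\lambda p)-V(Ts+\lambda Tp)$ is continuous and nonnegative. By (4), its integral against a positive density in the $\lambda$-plane is zero, so it vanishes identically. Hence $p$ is extremal for $q=2$ as well. If $\rho_{n-2}<\rho_{n-1}$, then (5) and (d) force $p$ to be a multiple of $\pi_{n-1}$. This applies in particular to $s-s^*$, which proves uniqueness.

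2) The upper bound is Theorem 1 with $k=2$. For the lower bound we may assume $\varkappa_2>0$. Dilating $p$ and $s$ replaces $T$ by $T_R$, so by Fatou's lemma it suffices to treat $T=T_\infty$. Put

$$p_\varepsilon=(x+i\varepsilon)^{n-2},\qquad s_\varepsilon=p_\varepsilon\cdot\big((x+i\varepsilon)^2-1\big),\qquad g_\varepsilon=\frac{Tp_\varepsilon}{Ts_\varepsilon},\qquad f(x)=\frac1{x^2-1}.$$

Then $p_\varepsilon/s_\varepsilon=f(x+i\varepsilon)$ and $g_0(x)=f(x/\varkappa_2)$.

If $1/2<q<1$, then $f\in L^q$ and $|f(x+i\varepsilon)|\le|f(x)|$. Fatou's lemma gives $\liminf_{\varepsilon\downarrow0}C_q(s_\varepsilon)\ge\varkappa_2$.

If $q=1$, then $\int|f(x+i\varepsilon)|\,dx=(2+o(1))\log(1/\varepsilon)$. The function $g_\varepsilon$ has simple poles within $O(\varepsilon)$ of $\pm\varkappa_2$, with residues tending to $\pm\varkappa_2/2$. Its regular parts are uniformly bounded near these points. Hence $\int|g_\varepsilon|\,dx\ge(2\varkappa_2+o(1))\log(1/\varepsilon)$, and the same conclusion follows. ∎

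## Examples.

**1. Differentiation.** The operator $d/dx$ is admissible by the Gauss–Lucas theorem. So for $1<q<\infty$ the best constant in (1) is $1-1/n$, whatever the majorant, and it is attained only at multiples of $s-s^*$. At $q=1$ the best constant valid for all $s$ jumps down to $\sqrt{1-2/n}$, and it keeps this value for $1/2<q\le1$. For the derivative of order $d<n$ the two constants are

$$1-\frac dn\qquad\text{and}\qquad\sqrt{\frac{(n-d)(n-d-1)}{n(n-1)}}.$$

For $q=2$, inequality (5) gives a bound that depends only on the degree of $p$:

$$\int|p'/s'|^2dx\le\frac k{k+1}\int|p/s|^2dx\qquad(\deg p\le k<n).$$

We have not found the exact constant in (1) for $q\le1/2$. However, for each fixed $q>0$,

$$\sup_sC_q(s)=1-\frac1n+O(n^{-2}).$$

The upper estimate follows from Theorem 3. For the lower one, fix an integer $m>1/q$ and take $p=(x+i\varepsilon)^{n-m}$ and $s=p\cdot(x+i)^m$. Letting $\varepsilon\downarrow0$ and using Fatou's lemma, we get $\sup_sC_q(s)\ge J(1-m/n)/J(1)$, where

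$$J(y)=\int y^q(x^2+1)^{-(m-1)q/2}(x^2+y^2)^{-q/2}dx .$$

The function $J$ is smooth near $y=1$. Integration by parts gives $J'(1)=q\int x^2(1+x^2)^{-mq/2-1}dx=J(1)/m$, and the estimate follows.

**2. The circle.** Here the known proof of Arestov's inequality needs almost no change. Let $S$ have degree $n$ and all zeros in $|z|<1$, and let $P\in\mathcal P_n$. Mahler's inequality [11, Theorem 5.1] states that, for $Q\in\mathcal P_n$, the mean of $\log|Q'/n|$ over the unit circle does not exceed the mean of $\log|Q|$. For $Q=S$ it is an equality, by the Gauss–Lucas theorem and Jensen's formula.

Subtract this equality from the inequality for $Q=S+e^{i\theta}P/r$, and integrate in $\theta$ and $r$. For every $\varphi$ of the form (3) we obtain

$$\int_{|z|=1}\varphi(|P'/S'|)\,|dz|\le\int_{|z|=1}\varphi(|P/S|)\,|dz| ,$$

with equality for $P=S$. The choice $S=z^n$ gives Arestov's inequality for algebraic polynomials.

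**3. Entire majorants.** An entire function $E$ is of *Pólya class* if it has no zeros in $\mathbb C_+$, satisfies $|E^*|\le|E|$ there, and $|E(x+iy)|$ is nondecreasing in $y>0$. The last condition means that $\operatorname{Im}(E'/E)\le0$ in $\mathbb C_+$. Every such function is a locally uniform limit of stable polynomials [13, §7]. We write $H^q$ for the Hardy space of $\mathbb C_+$.

**Theorem 4.** *Let $0<q<\infty$, let $E$ be a nonconstant function of Pólya class, and let $F$ be entire with $F/E\in H^q$ and $F^*/E\in H^q$. Then*

$$\int|F'/E'|^q\,dx\le\int|F/E|^q\,dx .$$

**Proof.** 1) Put $f=F/E$ and $g=F'/E'$. By the Gauss–Lucas and Hurwitz theorems, $E'$ has no zeros in $\mathbb C_+$.

Replace $E(z)$, $F(z)$ by $E(z+i\eta)$, $F(z+i\eta)$, where $\eta>0$. The hypotheses are preserved, because $|E(x+it)|\le|E(x+iy)|$ for $|t|\le y$. In particular, the new $|F^*/E|$ at $x+iy$ is at most the old $|F/E|$ at $x+i(\eta-y)$ if $y<\eta$. If $y>\eta$, it is at most the old $|F^*/E|$ at $x+i(y-\eta)$.

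The shift does not increase $\|f\|_q$, so by Fatou's lemma it suffices to treat the shifted pair. A function in $H^q$ tends to zero at infinity in each half-plane $\operatorname{Im}z\ge\delta>0$. We may thus assume that, in the closed upper half-plane, $E$ has no zeros and $f,f'\to0$ at infinity.

2) For almost every $\lambda\in\mathbb C$, the function $Q=E+\lambda F$ is nonconstant and has no real zeros. Fix such a $\lambda$. Then $Q$ has finitely many zeros $z_k$ in $\mathbb C_+$. Put

$$W=\prod_k\frac{z-z_k}{z-\bar z_k},\qquad G=Q/W .$$

The function $G$ is entire. The quotient $G/E=(1+\lambda f)/W$, its reciprocal and its derivative are bounded in the closed upper half-plane.

Consequently $G^*/G=(Q^*/E)\,W\,(E/G)$ belongs to $H^\infty+H^q$. It has modulus 1 on $\mathbb R$, so $|G^*|\le|G|$ in $\mathbb C_+$ by Smirnov's theorem. This gives $\operatorname{Im}(G'/G)\le0$ on $\mathbb R$. Since $G'/G-E'/E$ is bounded, the harmonic function $\operatorname{Im}(G'/G)$ is bounded above in $\mathbb C_+$, and hence is nonpositive there. Thus $G$ is of Pólya class.

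Approximate $G$ by stable polynomials. In each of them, replace the zeros tending to the points $\bar z_k$ by the points $z_k$, one for each $k$. The resulting polynomials $Q_j$ converge to $Q$, and their zeros in $\mathbb C_+$ are exactly the $z_k$. Lemma 2 and Hurwitz's theorem give $V(Q')\le V(Q)$, that is,

$$V(1+\lambda g)\le V(1+\lambda f). \tag{7}$$

By the Gauss–Lucas theorem, if $Q$ has no zeros in a half-plane $\operatorname{Im}z>Y>0$, then neither does $Q'$.

3) Suppose that $g$ equals a constant $c$. Then $F-cE$ is constant. If $c\ne0$, the relation $f\to0$ makes $E$ bounded in $\mathbb C_+$, hence in the plane, which is impossible. So $g=0$ and there is nothing to prove.

Now let $g$ be nonconstant. Given $r>0$, choose $Y>0$ so that $|f|<r/2$ for $\operatorname{Im}z>Y$. By step 2, in this half-plane $g$ omits almost all values of modulus greater than $r/2$. Since $g$ is an open map, $|g|\le r/2$ there.

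Lemma 1 therefore applies to $g/r$, and it applies with equality to $f/r$. Integrating (7), with $\lambda=e^{i\theta}/r$, against $q^2r^{q-1}\,dr\,d\theta$ completes the proof. ∎

For $E=e^{-i\tau z}$, Theorem 4 is the sharp inequality $\|F'\|_q\le\tau\|F\|_q$ of [5]. So its constant 1 cannot be lowered for the class as a whole.

Finally, let $E$ be any entire function such that, in $\mathbb C_+$, $|E^*|<|E|$ and $E'/E$ is bounded. Then $\operatorname{Im}(E'/E)\le0$ on $\mathbb R$, hence in $\mathbb C_+$, so $E$ is of Pólya class. For $F$ as in Theorem 4 we obtain

$$\|F'/E\|_q\le\|E'/E\|_\infty\,\|F/E\|_q .$$

This is the inequality studied in [6], now with the best absolute constant and for all $0<q<\infty$.

## CITED LITERATURE

1. A. Ya. Dubovitskii, A. A. Milyutin, *Extremum problems in the presence of constraints*, Dokl. Akad. Nauk SSSR **149**, No. 4 (1963).
2. S. N. Bernstein, *Collected Works*, 1, Academy of Sciences of the USSR, 1952.
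3. B. Ya. Levin, *Distribution of Zeros of Entire Functions*, Amer. Math. Soc., 1964.
4. V. V. Arestov, *On integral inequalities for trigonometric polynomials and their derivatives*, Izv. Akad. Nauk SSSR Ser. Mat. **45** (1981), 3–22.
5. Q. I. Rahman, G. Schmeisser, *$L^p$ inequalities for entire functions of exponential type*, Trans. Amer. Math. Soc. **320** (1990), 91–103.
6. A. D. Baranov, *The Bernstein inequality in the de Branges spaces and embedding theorems*, Amer. Math. Soc. Transl. Ser. 2, **209** (2003), 21–49.
7. N. G. de Bruijn, T. A. Springer, *On the zeros of a polynomial and of its derivative II*, Indag. Math. **9** (1947), 264–270.
8. Q. Tang, *Schoenberg type inequalities*, arXiv:2504.09837; see also arXiv:2508.10341.
9. H. H. Bauschke, O. Güler, A. S. Lewis, H. S. Sendov, *Hyperbolic polynomials and convex analysis*, Canad. J. Math. **53** (2001), 470–488.
10. J. Borcea, P. Brändén, *Hyperbolicity preservers and majorization*, C. R. Math. Acad. Sci. Paris **348** (2010), 843–846.
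11. H. Queffélec, R. Zarouf, *On Bernstein's inequality for polynomials*, arXiv:1903.10801.
12. J. Garza-Vargas, N. Srivastava, Z. Stier, *Finite free information inequalities*, arXiv:2602.15822.
13. L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.
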